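# THE COMMUNICATION COST OF RELATIVE LOSSES: A SHARP BIT–CONFIDENCE LAW UNDER FRACTIONAL BERNSTEIN GEOMETRY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under the fractional Bernstein condition $\mathbb E|Z_f|^q\le B\Delta_f^\gamma$, with $1<q\le2$ and $0\le\gamma\le1$, a median-of-means selector built on paired loss differences is minimax optimal. We determine how much pairing it needs. Each hypothesis is evaluated at a separate site, which sees only its own $n$ losses and may publish $b$ bits. Let $\delta\le1/4$ and $L=\log(1/\delta)$. For two hypotheses, we prove that every interactive randomized protocol has worst-case excess risk at least of order

$$B^{1/(q-\gamma)}\min\left\{1,\ \Big(\frac Ln\Big)^{\frac{q-1}{q-\gamma}}\Big(1+\frac Lb\Big)^{\frac q{q-\gamma}}\right\}$$

with probability greater than $\delta$. A two-round protocol that knows the model parameters matches this up to constants when risk gaps are polynomially bounded, $b\gtrsim\log^2n$, $\log(2n)\le L\le\sqrt n$, and the minimum is below one. For $\gamma>0$, the law extends to $M\le1/(n\delta)$ hypotheses if the polynomial gap bound is large enough.

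In this range the centralized rate therefore costs order $\log(1/\delta)$ bits per hypothesis, whereas $O(\log n)$ bits suffice for losses in $[0,1]$ at any confidence. The lower bound rests on a recurrence inequality for a binary counter with faulty digits.

## 1 INTRODUCTION

Anonymous (2027) studies selection among $M$ hypotheses when only the relative losses have a finite $q$-th moment. Under a fractional Bernstein condition, that paper establishes the minimax excess risk

$$B^{1/(q-\gamma)}\Big(\frac{\log(M/\delta)}n\Big)^{\beta},\qquad \beta=\frac{q-1}{q-\gamma}.\tag{1.1}$$

The rate cannot be improved, but one might hope to improve the selector. Empirical risk minimization keeps one number per hypothesis. The median-of-means (MOM) selector keeps order $\log(M/\delta)$ block means per hypothesis, because it subtracts losses before taking a median. *How much must one hypothesis reveal about its losses in order to be compared with another at the fast rate?*

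We measure this in bits. With $b$ bits per hypothesis, the governing quantity is

$$r_b(L)=\Big(\frac Ln\Big)^{\beta}\Big(1+\frac Lb\Big)^{q/(q-\gamma)},\qquad L=\log(1/\delta).\tag{1.2}$$

**Why bits?** Two models may be scored on a common test set by different parties. They may also be scored at different times, with only a summary of the first evaluation retained. For losses in $[0,1]$ and $q=2$ this causes no difficulty: by Bernstein's inequality, empirical means rounded to precision $1/n$ preserve the usual fast rate. A robust estimate of a single heavy-tailed mean is also just one number. The difficulty arises when robustness must be applied to a difference that no single party observes.

**Statistical picture.** Up to constants, (1.2) agrees with the centralized rate exactly when $b\gtrsim L$. Below that budget, accuracy degrades polynomially. For $q=2$ and $\gamma=0$ the rate is $\sqrt{L/n}\,(1+L/b)$. In the Lipschitz–quadratic case $\gamma=q/2$, the penalty is $(1+L/b)^2$ for every $q$. By comparison, the usual bound for MOM with only $K$ blocks deteriorates exponentially in $L/K$.

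**What is and is not assumed.** The two-hypothesis lower bound holds for all $n$, $b$ and $\delta\le1/4$. It allows any number of rounds, shared randomness, and knowledge of the two candidate distributions. The upper bound needs the model parameters, a bound on the risk gaps, and a minimum budget, which is of order $\log^2n$ for polynomial gaps and $\log(M/\delta)\le\sqrt n$. It does not need finite absolute risks.

**Proof strategy.** For the upper bound, a site encodes its block means as phases and names a random direction with which they are unusually well aligned. For the lower bound, one site's losses are obtained from the other's by incrementing binary counters whose digits occasionally fail to flip. We show, one digit at a time, that the counters can advance without changing the transcript.

**Contributions.**

1. We prove the lower bound $\min\{1,r_b(L)\}$ for two hypotheses and arbitrary protocols (Theorem 3.2).
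2. We give a two-round protocol for any finite class (Theorem 3.1). It matches the lower bound with no logarithmic loss in the range stated in Corollary 3.3.
3. We show that the obstruction does not come from infinite absolute risks. For $\gamma=1$ it persists under a bound on any fixed finite moment of the individual losses, provided $L$ is at most a small power of $n$ (Corollary 3.4).

## 2 RELATIVE RISK UNDER A BIT BUDGET

Let $|\mathcal F|=M\ge2$, and assume that all differences $\ell_f-\ell_g$ are integrable. A relative-risk minimizer $f^\star$ satisfies $\Delta_f:=\mathbb E(\ell_f-\ell_{f^\star})\ge0$ for every $f$. Put $Z_f=\ell_f-\ell_{f^\star}-\Delta_f$. Throughout, $q\in(1,2]$ and $\gamma\in[0,1]$. Constants $c,C$ depend only on $(q,\gamma)$ unless stated otherwise.

**Definition 2.1 (Model).** For $B>0$ and $R\ge1$, let $\mathcal P_M(B,R)$ consist of the laws of $(\ell_f)_{f\in\mathcal F}$ such that, with $0^0=1$,

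$$\mathbb E|Z_f|^q\le B\Delta_f^\gamma,\qquad \Delta_f\le RB^{1/(q-\gamma)},\qquad f\in\mathcal F.$$

The first condition is that of Anonymous (2027). The second enters only through $\log R$. Dividing all losses by $B^{1/(q-\gamma)}$ reduces the model to $B=1$, as we do in all proofs.

**Definition 2.2 (Protocol).** Draw $n$ independent loss vectors. Site $f$ sees only their $f$-th coordinates. The sites write bits on a common board. The board determines who writes next and, at the end, the output $\widehat f$. Each bit may depend on the board and on the writer's losses. All of these rules may also depend on public randomness independent of the sample. In a *$b$-bit protocol*, each site writes at most $b$ bits.

Private randomness is a special case. Let $\mathfrak R_b$ be the infimum of those $t$ for which some $b$-bit protocol satisfies $\mathbb P(\Delta_{\widehat f}>t)\le\delta$ throughout $\mathcal P_M(B,R)$.

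## 3 SHARP MINIMAX THEORY WITH LIMITED COMMUNICATION

**Theorem 3.1 (Upper bound).** *Let $\delta\in(0,1)$, $H=\lceil\log_2(Rn)\rceil+1$ and $\Lambda=\log(6MH/\delta)$. Suppose*

$$n\ge C\Lambda,\qquad b\ge CH\big(\log\Lambda+\Lambda^2/n\big).$$

*There is a two-round $b$-bit protocol, depending on $(q,B,\gamma,R,\delta)$, such that for every law in $\mathcal P_M(B,R)$, with probability at least $1-\delta$,*

$$\Delta_{\widehat f}\le CB^{1/(q-\gamma)}r_b(\Lambda).$$

**Proof idea.** In the first round, each site publishes a digest of its losses at each dyadic scale. Coarser scales need geometrically fewer bits, down to a small floor. Each site then compares its own losses with the other digests. In the second round it announces, in one bit, whether it has been beaten. The proof is in Appendix B.

**Theorem 3.2 (Lower bound for all protocols).** *Let $n,b\ge1$, $B>0$ and $0<\delta\le1/4$. There are two finitely supported laws in $\mathcal P_2(B,1)$, with nonnegative losses, such that every $b$-bit protocol satisfies, under at least one of them,*

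$$\mathbb P\Big[\Delta_{\widehat f}\ge cB^{1/(q-\gamma)}\min\{1,r_b(L)\}\Big]>\delta .$$

The two laws are chosen before the protocol. Appendix C contains the proof, and Appendix D derives the following consequences.

**Corollary 3.3 (Sharp law).** *Fix $\tau\ge0$ and put $R=n^\tau$. Assume either that $M=2$, or that $\gamma>0$ and $\tau\ge5/\gamma$. If*

$$n\ge C,\qquad \log(Mn)\le L\le\sqrt n,\qquad b\ge C\log^2n,\qquad r_b(L)\le1,$$

*then $\mathfrak R_b\asymp B^{1/(q-\gamma)}r_b(L)$. The constants depend only on $(q,\gamma,\tau)$.*

**Corollary 3.4 (Moments of the individual losses).** *Let $1\le p<\infty$ satisfy $p(1-\beta)<1$. There is $c_p=c_p(q,\gamma)>0$ such that, whenever $L\le n^{c_p}$, the laws in Theorem 3.2 also satisfy $\|\ell_f\|_p\le B^{1/(q-\gamma)}$ for both hypotheses.*

**The classical Bernstein case.** Take $q=2$ and $\gamma=B=1$. Losses in $[0,1]$ allow the rate $L/n$ with $O(\log n)$ bits. If boundedness is replaced by $\|\ell_f\|_p\le1$, for any finite $p$, then in the range of Corollary 3.4 the rate is at least of order $\min\{1,(L/n)(1+L/b)^2\}$.

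## 4 PHASE DIGESTS

The protocol is assembled from a comparison at a single scale $u$.

**Lemma 4.1 (One-scale comparison).** *There is a universal $C_0\ge1$ with the following property. Fix $u>0$ and numbers $k,\Lambda$ with $\max\{1,C_0\Lambda^2/n\}\le k\le\Lambda$. Using public randomness, a site holding $X_1,\dots,X_n$ can publish at most $2k+\log_2\Lambda+7$ bits, from which any site holding $Y_1,\dots,Y_n$ computes a number $\widehat D$.*

*If the pairs $(X_i,Y_i)$ are i.i.d., $D=\mathbb E(Y-X)$, $\|Y-X-D\|_q\le\sigma$, and*

$$|D|\le u,\qquad u\ge C_0\,\sigma\,\frac\Lambda k\Big(\frac\Lambda n\Big)^{1-1/q},\tag{4.1}$$

*then $|\widehat D-D|\le u/8$ with probability at least $1-3e^{-\Lambda}$.*

**Mechanism.** Map each block mean $x$ to $e^{\mathrm ix/u}$. A common shift rotates the resulting vector, while an outlying block has bounded effect. We use about $\Lambda^2/k$ blocks, so a *smaller* budget calls for *more* blocks. The message identifies a Gaussian vector whose projection on the normalized phase vector has size at least $\sqrt k$. The receiver reads the rotation from the same projection of its own vector.

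## 5 A FAULTY COUNTER: THE HARD EXAMPLE

Let $\kappa\ge4$ be a power of two. Set

$$l_*=\Big\lfloor\frac{\log_2\kappa}{q-1}\Big\rfloor,\qquad h=l_*+2\log_2\kappa,\qquad 
\epsilon_l=\begin{cases}\kappa^{-1}2^{(q-1)(l_*-l)/2},&0\le l\le l_*,\\ \kappa^{-1}2^{-2(l-l_*)},&l_*<l\le h.\end{cases}\tag{5.1}$$

Then $\epsilon_l\le\kappa^{-1/2}\le1/2$ and $\epsilon_h=\kappa^{-5}$.

Let $U$ be uniform on $\{0,\dots,2^h-1\}$, with binary digits $U^0,\dots,U^{h-1}$ and overflow digit $U^h=0$. Call digit $l$ *due* if all lower digits equal one, so digit $0$ is always due. Adding one to $U$ flips exactly the due digits. The *faulty increment* $U'$ is obtained by omitting each of these flips independently, with probability $\epsilon_l$ at digit $l$.

**Lemma 5.1 (Drift and moment).** *We have $\mathbb E(U'-U)=1-\epsilon_h$ and $\|U'-U\|_q\le C$, uniformly in $\kappa$.*

Now take $n$ independent counters and independent indicators $I_i\sim\mathrm{Bernoulli}(\theta)$. Let $\mu$ be the law of $\omega=(I_i,U_i)_{i\le n}$ on $\Omega=(\{0,1\}\times\{0,\dots,2^h-1\})^n$. Obtain $\omega'$ by applying an independent faulty increment to each counter with $I_i=1$.

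**Proposition 5.2 (Recurrence).** *There is $C_q\ge1$, depending only on $q$, such that if $d>0$ and $n\theta\le d2^h$, then every $A\subseteq\Omega$ with $\mu(A)\ge e^{-d}$ satisfies*

$$\mathbb P(\omega\in A,\ \omega'\in A)\ge e^{-C_qd\kappa}.$$

**Mechanism.** We perform the increment from the highest digit down. At each digit we modify the flips so that they preserve $\mu(\cdot\mid A)$. Because the same law is restored after every step, the entropy costs add rather than compound. The rates (5.1) make the costs and the moment contributions decay geometrically on both sides of $l_*$, apart from a small overflow cost.

In the application, $A$ corresponds to one transcript, so $d\asymp b$. Taking $\kappa\asymp L/b$ allows $d2^h\asymp L(L/b)^{q/(q-1)}$ informative observations to go unnoticed. The centralized lower bound can hide only order $L$ of them.

## 6 RELATED WORK AND POSITIONING

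**Robust comparisons.** Robust estimation of loss differences underlies the min–max and tournament procedures of Audibert & Catoni (2011), Lugosi & Mendelson (2020), Lecué & Lerasle (2020) and Mendelson (2026). These works assume centralized data. Our model and the calibration of amplitude against rare-event probability come from Anonymous (2027). The preprint arXiv:2612.30107 separates paired from independent evaluation in heavy-tailed model selection. Here evaluation is always paired, and the constraint is on communicating the results.

**Inference with limited communication.** In Braverman et al. (2016) the sites hold different observations, and in Luong et al. (2026) individual bandit rewards are quantized. Our sites hold different coordinates of the same observations, as in Ahlswede & Csiszár (1986) and Shalaby & Papamarcou (1992).

The closest finite-budget results concern correlation estimation and testing (Hadar et al., 2019; Sahasranand & Tyagi, 2021). Costs proportional to $\log(1/\delta)$ are familiar there and in sketching (Jayram & Woodruff, 2013). To our knowledge, neither a bit threshold nor the trade-off (1.2) was known for comparing means under a moment condition on their difference.

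**Borrowed tools.** Sending the index of an extreme Gaussian variable appears in Canonne et al. (2017) and Hadar & Shayevitz (2019). Bahmani (2021) uses empirical characteristic functions for robust mean estimation. Lemma A.1 uses sequential coupling in the manner of Marton (1986). It is an entropy version of rectangle bounds for correlated bits (Mossel et al., 2006; Ordentlich et al., 2020). The new ingredients of the lower bound are the counter and the composition of measure-preserving couplings across its digits.

## 7 DISCUSSION, LIMITATIONS, AND FUTURE WORK

Relative losses permit fast learning without absolute moments, but the cancellation has to be computed. In the range of Corollary 3.3, computing it well enough for the optimal rate costs order $\log(1/\delta)$ bits. This is the same order as the number of blocks in the MOM selector.

We do not determine the optimal dependence on $M$ when $\log M\gg\log(1/\delta)$, or for large classes at $\gamma=0$. Our protocol uses the model parameters, which the centralized selector does not. We also leave open whether one simultaneous round can attain (1.2), and whether the budget floor of order $\log^2n$ can be lowered.

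## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system.

## REPRODUCIBILITY STATEMENT

The results are theoretical. Appendices A–D contain the proofs.

## A TECHNICAL PRELIMINARIES

### A.1 Standard inequalities

For independent centered variables and $1\le q\le2$, von Bahr & Esseen (1965) prove $\mathbb E|\sum X_i|^q\le2\sum\mathbb E|X_i|^q$.

We also use the chain rule for relative entropy and three standard facts:

- Pinsker's inequality: $\mathrm{KL}(\mathrm{Ber}(\alpha)\|\mathrm{Ber}(1/2))\ge2(\alpha-1/2)^2$.
- The variational inequality: $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$.
- If $Q(E)=1$, then $P(E)\ge e^{-\mathrm{KL}(Q\|P)}$.

### A.2 A coupling on the cube

For $\epsilon\in(0,1/2]$, define

$$\psi_\epsilon(s)=16\sqrt s\,\log(1+4\sqrt s/\epsilon),\qquad \Psi_\epsilon(m,d)=m\,\psi_\epsilon(d/m),\qquad\Psi_\epsilon(0,d)=0 .$$

With $y=4\sqrt s/\epsilon$, the derivative $\psi_\epsilon'(s)$ is a positive constant times $y^{-1}\log(1+y)+(1+y)^{-1}$. Hence $\psi_\epsilon$ is increasing and concave, and it vanishes at zero. Its perspective $\Psi_\epsilon$ is therefore jointly concave and nondecreasing in each argument. Also,

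$$\Psi_\epsilon(m,d)\le64d/\epsilon.\tag{A.1}$$

Let $J_\epsilon$ be the joint law of two uniform bits that differ with probability $\epsilon$.

**Lemma A.1.** *Let $\rho,\rho'$ be laws on $\{0,1\}^m$, each with relative entropy at most $d$ from the uniform law. They have a coupling $\Gamma$ with $\mathrm{KL}(\Gamma\|J_\epsilon^{\otimes m})\le\Psi_\epsilon(m,d)$.*

*Proof.* First consider two bits with means $\alpha,\alpha'$. Put $z=\max\{|\alpha-\frac12|,|\alpha'-\frac12|\}$ and $t=\epsilon(\frac12-z)$. Couple them by

$$\begin{aligned}
p_{10}&=t+(\alpha-\alpha')_+,& p_{11}&=\min\{\alpha,\alpha'\}-t,\\
p_{01}&=t+(\alpha'-\alpha)_+,& p_{00}&=\min\{1-\alpha,1-\alpha'\}-t.
\end{aligned}$$

These numbers are nonnegative and have the required marginals. Each is within $2z$ of the corresponding entry of $J_\epsilon$, and every entry of $J_\epsilon$ is at least $\epsilon/2$.

For $x\ge-1$,

$$(1+x)\log(1+x)-x\le2|x|\log(1+|x|).$$

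Indeed, the left side is at most $x\log(1+x)$ for $x\ge0$, and at most $x^2$ for $x\le0$. Apply this with $1+x=p_{vw}/J_\epsilon(v,w)$, multiply by $J_\epsilon(v,w)$, and sum over the four cells. The result is

$$\mathrm{KL}(p\|J_\epsilon)\le16z\log(1+4z/\epsilon)=\psi_\epsilon(z^2).$$

Now generate two strings coordinate by coordinate. At step $i$, use this coupling for the conditional law of bit $i$ under $\rho$ given the first string's past, and under $\rho'$ given the second string's past. The strings then have laws $\rho$ and $\rho'$.

Let $z_i$ be the value of $z$ at step $i$. Pinsker's inequality and the chain rule give $\sum_i\mathbb Ez_i^2\le d/2+d/2$. By the chain rule and Jensen's inequality,

$$\mathrm{KL}(\Gamma\|J_\epsilon^{\otimes m})\le\sum_i\mathbb E\psi_\epsilon(z_i^2)\le m\psi_\epsilon(d/m).\qquad\square$$

## B PROOF OF THE UPPER BOUND

### B.1 Proof of Lemma 4.1

Let $N=\lceil12800\Lambda^2/k\rceil$. For large $C_0$ we have $N\le n$. Form $N$ disjoint blocks of size $\lfloor n/N\rfloor\ge n/(2N)$, with block means $\overline X_j$ and $\overline Y_j$. Define unit vectors in $\mathbb C^N$ by

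$$v_j=N^{-1/2}e^{\mathrm i\overline X_j/u},\qquad v_j'=N^{-1/2}e^{\mathrm i\overline Y_j/u}.$$

**The vectors differ by an approximate rotation.** Put $e_j=\overline Y_j-\overline X_j-D$ and $V_j=|e^{\mathrm ie_j/u}-1|^2$. Then

$$\eta^2:=\|e^{-\mathrm iD/u}v'-v\|^2=\frac1N\sum_jV_j .$$

The $V_j$ are independent, and $V_j\le\min\{4,(e_j/u)^2\}\le2|e_j/u|^q$. The von Bahr–Esseen inequality gives $\mathbb EV_j\le8(\sigma/u)^q(N/n)^{q-1}$.

Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(\sum V_j/4)\le\exp(\sum\mathbb EV_j/2)$. By Markov's inequality, with probability at least $1-e^{-\Lambda}$,

$$\eta^2\le16(\sigma/u)^q(N/n)^{q-1}+4\Lambda/N.$$

The second term is at most $k/(3200\Lambda)$. By (4.1) and $N\le12801\Lambda^2/k$, the first is at most $16\cdot12801\,C_0^{-1}k/\Lambda$. For large $C_0$, therefore,

$$\eta\le\tfrac1{40}\sqrt{k/\Lambda}.\tag{B.1}$$

**The message.** Let $T=\lceil51\Lambda e^k\rceil$. Publicly draw independent standard complex Gaussians $G_{tj}$, for $t\le T$ and $j\le N$, with $\mathbb E|G_{tj}|^2=1$. Write $G_t(w)=\sum_jG_{tj}w_j$. The sender publishes the first $t$ such that

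$$|G_t(v)|^2\ge k,\qquad|\arg G_t(v)|\le1/16,$$

and publishes $1$ if there is none. Given the data, each index qualifies independently with probability $e^{-k}/(16\pi)\ge e^{-k}/51$. The search thus fails with probability at most $e^{-\Lambda}$. The message has $\lceil\log_2T\rceil\le2k+\log_2\Lambda+7$ bits.

**Decoding.** Set $\widehat D=u\arg G_t(v')$, with the argument in $(-\pi,\pi]$. Decompose $e^{-\mathrm iD/u}v'=\lambda v+w$, where $w$ is orthogonal to $v$ in $\mathbb C^N$. Then $|\lambda-1|\le\eta$ and $\|w\|\le\eta$.

Given the data, the family $(G_s(w))_s$ is independent of $(G_s(v))_s$, and hence of $t$. So $|G_t(w)|\le\eta\sqrt\Lambda$ except with probability at most $e^{-\Lambda}$. Outside the three exceptional events,

$$G_t(v')=e^{\mathrm iD/u}\,G_t(v)\,\Big(\lambda+\frac{G_t(w)}{G_t(v)}\Big).$$

By (B.1), the last factor is within $\eta(1+\sqrt{\Lambda/k})\le1/20$ of one. Its argument therefore has absolute value at most $1/16$, as does that of $G_t(v)$. Since $|D/u|\le1$, the three arguments add without wrapping, and $|\widehat D-D|\le u/8$. $\square$

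### B.2 Proof of Theorem 3.1

Put $\chi=1-\gamma/q>0$ and $k=\min\{\Lambda,c_1b\}$, where $c_1\le1$ is chosen below. For $0\le j<H$, define

$$u_j=2^j\Big[C_0\frac\Lambda k\Big(\frac\Lambda n\Big)^{1-1/q}\Big]^{1/\chi},\qquad k_j=\max\{k2^{-\chi j},\,1,\,C_0\Lambda^2/n\}.$$

Then $1/n\le u_0\le Cr_b(\Lambda)$, so $u_{H-1}\ge R$. Also $k_j\le\Lambda$, because $n\ge C_0\Lambda$.

**Protocol.** In the first round, every site publishes the digest of Lemma 4.1 for each pair $(u_j,k_j)$. Site $f$ can then compute estimates $\widehat D_j(f,g)$ of $\mathbb E(\ell_f-\ell_g)$.

For each $g\ne f$, site $f$ scans $j=H-1,\dots,0$ and stops at the first $j$ with $|\widehat D_j(f,g)|>u_j/4$. It *concedes* if some scan stops at a positive estimate. In the second round, each site announces whether it concedes. The output is the first site that does not, or any fixed site if all concede.

**Budget.** Each site writes at most

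$$1+\sum_j(2k_j+\log_2\Lambda+7)\le\frac{2c_1b}{1-2^{-\chi}}+C'H(\log\Lambda+\Lambda^2/n)$$

bits, with $C'$ universal. Take $c_1=(1-2^{-\chi})/4$. The assumption on $b$ then makes the total at most $b$.

**Accuracy.** Suppose $\Delta_f\le u_j$. Then $\|Z_f\|_q\le u_j^{\gamma/q}$, and by construction $u_j^\chi\ge C_0(\Lambda/k_j)(\Lambda/n)^{1-1/q}$. Thus (4.1) holds at scale $j$ for both $(f,f^\star)$ and $(f^\star,f)$. With probability at least $1-6MHe^{-\Lambda}=1-\delta$, all these estimates have error at most $u_j/8$. Work on this event.

Consider a scan involving $f^\star$, with true difference $D$. Whenever it reaches scale $j$, we have $|D|\le u_j$. This holds at the top scale, and passing scale $j$ without stopping gives $|D|\le3u_j/8<u_j/2$. Hence a scan that stops has the correct sign, and a scan that never stops has $|D|\le u_0$.

It follows that $f^\star$ does not concede, while every $f$ with $\Delta_f>u_0$ does. So $\Delta_{\widehat f}\le u_0$. $\square$

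## C PROOF OF THE LOWER BOUND

### C.1 Proof of Lemma 5.1

With independent omission indicators $\xi_l\sim\mathrm{Bernoulli}(\epsilon_l)$,

$$U'-U=1-\sum_{l=0}^h2^l\xi_l\,\mathbf 1\{l\text{ is due}\}(1-2U^l).$$

Digit $l$ is due with probability $2^{-l}$, independently of $U^l$. The summands with $l<h$ therefore have mean zero, and the last has mean $\epsilon_h$. By Minkowski's inequality,

$$\|U'-U\|_q\le1+\sum_l\big(\epsilon_l2^{(q-1)l}\big)^{1/q}.$$

Since $2^{(q-1)l_*}\le\kappa$, the quantity $\epsilon_l2^{(q-1)l}$ is at most $2^{-(q-1)(l_*-l)/2}$ for $l\le l_*$, and at most $2^{-(l-l_*)}$ for $l>l_*$. Both resulting series are bounded in terms of $q$. $\square$

### C.2 Proof of Proposition 5.2

Let $\nu=\mu(\cdot\mid A)$, so that $\mathrm{KL}(\nu\|\mu)\le d$. For a given state, let $S_l$ be the set of $i$ such that $I_i=1$ and digit $l$ of counter $i$ is due. Under $\mu$, its size is binomial with mean at most $d2^{h-l}$. The variational inequality gives

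$$\mathbb E_\nu|S_l|\le d+(e-1)d2^{h-l}\le3d2^{h-l}.\tag{C.1}$$

**The true chain.** Let $F_l$ be the Markov kernel that flips digit $l$ of each counter in $S_l$, independently with probability $1-\epsilon_l$. Start from $\omega\sim\mu$ and apply $F_h,F_{h-1},\dots,F_0$ in this order. The set $S_l$ depends only on the indicators and the digits below $l$, which are still unchanged when $F_l$ is applied. The endpoints of this chain therefore have the law of $(\omega,\omega')$.

**A chain that stays in $A$.** We construct kernels $K_l$ with $\nu K_l=\nu$ and bound their costs

$$\mathcal E_l=\mathbb E_{\omega\sim\nu}\,\mathrm{KL}\big(K_l(\omega,\cdot)\,\|\,F_l(\omega,\cdot)\big).$$

Let $K_h$ be the identity. By (C.1),

$$\mathcal E_h=\mathbb E_\nu|S_h|\,\log(1/\epsilon_h)\le15d\log\kappa .$$

For $l<h$, let $V=(U_i^l)_{i\in S_l}$. Let $\mathcal G$ record all indicators and all digits other than those in $V$. In particular, $\mathcal G$ determines $S_l$.

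Under $\mu$, the conditional law of $V$ given $\mathcal G$ is uniform. Let $\rho_{\mathcal G}$ be its conditional law under $\nu$, and let $d_{\mathcal G}$ be the relative entropy of $\rho_{\mathcal G}$ from the uniform law. The chain rule gives $\mathbb E_\nu d_{\mathcal G}\le d$.

Apply Lemma A.1, with $\epsilon=\epsilon_l$, to $\rho_{\mathcal G}$ and its image under bitwise complementation. This gives a coupled pair $(V,V^\circ)$. Define $K_l$ by keeping $\mathcal G$, drawing $V^\circ$ given $V$, and replacing $V$ with the complement of $V^\circ$. The replacement again has law $\rho_{\mathcal G}$, so $\nu K_l=\nu$.

The same recipe applied to $J_{\epsilon_l}^{\otimes|S_l|}$ produces exactly $F_l$. Conditional relative entropy is at most joint relative entropy. Lemma A.1, concavity and (C.1) therefore give

$$\mathcal E_l\le\mathbb E_\nu\Psi_{\epsilon_l}(|S_l|,d_{\mathcal G})\le\Psi_{\epsilon_l}(3d2^{h-l},d).$$

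**Summing the costs.** For $l\le l_*$, inequality (A.1) gives

$$\mathcal E_l\le64\,d\kappa\,2^{-(q-1)(l_*-l)/2}.$$

For $l=l_*+j<h$ with $j\ge1$, we have $2^{h-l}=\kappa^22^{-j}$ and $\epsilon_l^{-1}=\kappa2^{2j}$. Hence

$$\mathcal E_l\le16\sqrt3\,d\kappa\,2^{-j/2}\log\big(1+4\cdot2^{5j/2}\big).$$

Both series converge, so $d+\sum_{l=0}^h\mathcal E_l\le C_qd\kappa$.

Start from $\nu$ and apply $K_h,\dots,K_0$. Every state of this chain has law $\nu$. By the chain rule, its path law has relative entropy at most $d+\sum_l\mathcal E_l$ from that of the true chain. Both of its endpoints lie in $A$ almost surely. The true chain thus gives this event probability at least $e^{-C_qd\kappa}$. $\square$

### C.3 Calibration

In each law below, the worse loss minus the better loss has the form $W=aIY$. Here $I\sim\mathrm{Bernoulli}(\theta)$ is independent of $Y$, with $1/4\le\mathbb EY\le1$ and $\|Y\|_q\le C_1=C_1(q)$. Set

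$$a=c_2\theta^{\beta-1},\qquad\text{where }0<c_2\le1/10\text{ and }(2C_1)^qc_2^{q-\gamma}\le1/4.$$

The gap $\Delta=\mathbb EW$ satisfies

$$c_2\theta^\beta/4=\theta a/4\le\Delta\le1.\tag{C.2}$$

Since $\theta^{1-\gamma}a^{q-\gamma}=c_2^{q-\gamma}$,

$$\mathbb E|W-\Delta|^q\le(2C_1)^q\theta a^q\le\tfrac14(\theta a)^\gamma\le\Delta^\gamma .$$

Every such law therefore belongs to $\mathcal P_2(1,1)$.

### C.4 Proof of Theorem 3.2

**Case 1: $L\ge36C_qb$.** Put $d=3b$, and let $\kappa$ be the largest power of two not exceeding $L/(3C_qd)$. Then $\kappa\ge4$ and $\kappa\asymp L/b$. Define $h$ by (5.1), and let $\theta=\min\{1,d2^h/n\}$. Consider

$$P_0:\ (\ell_1,\ell_2)=aI\,(U+\tfrac14,\ U),\qquad P_1:\ (\ell_1,\ell_2)=aI\,(U+\tfrac14,\ U').$$

Hypothesis 2 is optimal under $P_0$, with $Y=1/4$. By Lemma 5.1, hypothesis 1 is optimal under $P_1$, with $Y=U'-U-1/4$. Section C.3 applies to both. Moreover,

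$$d2^h\ge\tfrac12\,d\kappa\cdot\kappa^{q/(q-1)}\ge cL(1+L/b)^{q/(q-1)}.$$

By (C.2), a wrong choice costs at least $c\min\{1,r_b(L)\}$.

Write $x(\omega)=(aI_i(U_i+\frac14))_i$ and $y(\omega)=(aI_iU_i)_i$. The sites hold $(x(\omega),y(\omega))$ under $P_0$, and $(x(\omega),y(\omega'))$ under $P_1$.

Suppose the protocol errs with probability at most $\delta\le1/4$ under $P_0$. With probability at least $1/2$ over the public randomness, the resulting deterministic protocol outputs 2 with $P_0$-probability at least $1/2$. Fix such a protocol. It has at most $4^b$ transcripts. Hence, for some transcript with output 2, the set

$$A=\{\omega\in\Omega:(x(\omega),y(\omega))\text{ produces this transcript}\}$$

has $\mu(A)\ge4^{-b}/2\ge e^{-d}$.

The inputs producing a given transcript form a product set, because each bit constrains only its writer's input (Kushilevitz & Nisan, 1997). So if $\omega$ and $\omega'$ both lie in $A$, the input $(x(\omega),y(\omega'))$ produces the same transcript and the output is 2.

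By Proposition 5.2, the error probability under $P_1$, averaged over the public randomness, is at least

$$\tfrac12e^{-C_qd\kappa}\ge\tfrac12\delta^{1/3}>\delta .$$

**Case 2: $L<36C_qb$.** Here $r_b(L)\le C(L/n)^\beta$, and the centralized obstruction suffices. Let $\theta=\min\{1/2,L/(5n)\}$. Take $(\ell_1,\ell_2)=(aI,0)$ under $P_0$ and $(0,aI)$ under $P_1$.

Under either law, all observed losses vanish with probability $(1-\theta)^n\ge e^{-2n\theta}\ge\delta^{2/5}>2\delta$. On this input the protocol is wrong with probability at least $1/2$ for one of the two laws. The gap bound (C.2) completes the proof. $\square$

## D PROOFS OF THE COROLLARIES

### D.1 Proof of Corollary 3.3

The assumptions give $H\le C\log n$, $L\le\Lambda\le CL$, and $\log\Lambda+\Lambda^2/n\le C\log n$. Theorem 3.1 therefore applies and gives the upper bound. For $M=2$, the lower bound is Theorem 3.2.

Now let $\gamma>0$ and $\tau\ge5/\gamma$. The condition $r_b(L)\le1$ says that $L(1+L/b)^{q/(q-1)}\le n$. In Case 1 of Section C.4, this gives $2^h\le\kappa^{1+q/(q-1)}\le n$. In both cases $\theta\ge1/(5n)$, so $a\le c_2/\theta\le n/2$. The two losses thus lie in $[0,n^2]$.

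Add $M-2$ hypotheses with constant loss $n^{5/\gamma}$. Each has $n^{4/\gamma}\le\Delta_f\le R$ and $\mathbb E|Z_f|^q\le n^4\le\Delta_f^\gamma$. The enlarged laws belong to $\mathcal P_M(1,R)$.

The bits of the new sites are determined by the board and the public randomness, so sites 1 and 2 can simulate them without communicating. Replacing any output outside $\{1,2\}$ by 1 does not increase the excess risk. Theorem 3.2 now applies. $\square$

### D.2 Proof of Corollary 3.4

Put $s=\beta-1+1/p\in(0,1]$. In Case 2, $\|\ell_f\|_p\le a\theta^{1/p}\le1$.

In Case 1, we have $d\le L$ and $2^h\le L^{2+1/(q-1)}$. Therefore

$$\|\ell_f\|_p\le a2^{h+1}\theta^{1/p}\le2^h(d2^h/n)^s\le L^{5+2/(q-1)}\,n^{-s}.$$

This is at most one when $L\le n^{c_p}$, with $c_p=s/(5+2/(q-1))$. $\square$
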